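# Transitivity Above One Half Forces Binary Codes in Random Comparison Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings favor transitive graphs because they intersect one-dimensional orders. Binary code box embeddings admit cycles by taking unions of such intersections. We ask whether any other way of combining orders keeps the bias toward transitivity. We study embeddings with independent random coordinates whose edges are decided by an arbitrary Boolean rule of the coordinatewise comparisons, and we measure transitivity as the probability that a two-hop path is closed.

We prove that if transitivity exceeds $1/2$ by a constant, then a constant fraction of the two-hop paths lies in a union of intersections of comparable path density, whose codes differ from one common code in boundedly many bits. The number of bits is governed by the sharp thresholds $3/4,\ 11/16,\ 21/32,\dots$. We also prove that one minus transitivity equals, up to an absolute factor, the relative distance to a single intersection. Finally, sparse rules with even subpolynomial transitivity are approximated, in a weaker sense, by threshold rules with real-valued codes. No constant depends on the dimension or on the density of the graph.

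## 1 Introduction

Many directed graphs are sparse, contain cycles, and yet close a sizable fraction of their two-hop paths. Order embeddings [17] and box embeddings [18, 2] account for the closed paths by intersecting transitive relations. Zhang et al. [20] showed that boxes cannot represent a plain directed cycle, and introduced binary codes that select which relations to intersect. With global codes (GBC-Box), the resulting graph is a union of intersections. Their motivation was to gain cycles while keeping an inductive bias toward transitivity.

Their theorems concern capacity, which does not distinguish their model from other universal ones. The question of bias remains: *among all ways of combining one-dimensional orders, which ones make two-hop paths likely to close?*

We answer this for random embeddings, where any transitivity must come from the combining rule and not from training. For sparse graphs the answer has three regimes.

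1. **Non-negligible transitivity requires real-valued codes.** Almost all transitive triangles lie in a weighted threshold rule with nearly the same sparsity exponent (Theorem 3). Every threshold rule has transitivity at least $1/2$.
2. **Transitivity above $1/2$ requires binary codes.** A constant fraction of the paths lies in a union of intersections whose codes nearly coincide (Theorem 1, our main result). We determine the exact threshold for each number of differing bits. The graph on those paths has no short cycles (Corollary 1).
3. **Transitivity near $1$ requires a single intersection**, with the optimal linear error (Theorem 2).

In the language of social choice, these are quantitative forms of Gibbard's oligarchy theorem in which errors are measured relative to the density of the relation. Earlier quantitative Arrow-type theorems have additive errors, and so give no information about sparse relations.

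## 2 Background

### 2.1 Comparison Rules

Each vertex $u$ receives an independent vector $\phi(u)$, uniform in $[0,1]^d$. Let $\operatorname{cmp}(u,v)\in\{0,1\}^d$ have $i$-th bit $\mathbf 1[\phi(u)_i>\phi(v)_i]$. A *rule* is a set $A\subseteq\{0,1\}^d$. Its graph $G_A$ has an edge $u\to v$ when $\operatorname{cmp}(u,v)\in A$. For distinct $u,v,w$, the *path density* and the *transitivity* of a nonempty rule are

$$P(A)=\Pr[u\to v\to w],\qquad t(A)=\Pr[u\to w\mid u\to v\to w].$$

As the number of vertices grows, $t(A)$ is the limiting fraction of two-hop paths that are closed. Note that $P(A\cap B)$ is the density of the paths shared by $G_A$ and $G_B$.

### 2.2 Codes

A *code* is a set $I\subseteq[d]$ together with an orientation $\sigma\in\{0,1\}^I$. Its *intersection rule* is the subcube $C_{I,\sigma}=\{x:x_I=\sigma\}$, which has transitivity $1$.

A *binary code rule of radius $r$* around $(I,\sigma)$ is a union, possibly empty, of rules $C_{I\setminus J,\sigma}$ with $J\subseteq I$ and $|J|\le r$. Each of its codes arises from $I$ by switching off at most $r$ bits.

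A *threshold rule* is a set $\{x:\sum_i b_i\mathbf 1[x_i\ne\sigma_i]\le T\}$ with a real-valued code $b\in[0,1]^d$. Equivalently, it is a halfspace in $\{0,1\}^d$.

**Remark 1.** Draw hard boxes with independent lower endpoints in $[-1,0]$ and upper endpoints in $[0,1]$, and treat each endpoint as a coordinate. Box containment is then an intersection rule, and the zero-energy graph of GBC-Box is a union of intersection rules. Our codes are slightly more general than those of [20], since they select and orient endpoints individually.

## 3 Transitivity Bias of Comparison Rules

### 3.1 Transitivity Above One Half

Let

$$\beta_r=4^{-r}\binom{2r}{r},\qquad t_r=\frac{1+\beta_r}{2},$$

so that $t_1=3/4$, $t_2=11/16$, $t_3=21/32$, and $t_r$ decreases to $1/2$.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $K_\varepsilon$ with the following property. For every $d$ and every nonempty rule $A\subseteq\{0,1\}^d$ there is a code such that, for every $r\ge0$, some binary code rule $B$ of radius $r$ around that code satisfies*

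$$P(B)\le 4^rK_\varepsilon\,P(A),\qquad P(A\cap B)\ge\Big(\frac{t(A)-t_{r+1}}{1-t_{r+1}}-\varepsilon\Big)P(A).$$

Thus, once $t(A)$ exceeds $t_{r+1}$ by a constant, the shared paths make up a constant fraction of the paths of both graphs. For $r=0$, a single intersection contains a fraction $4t(A)-3-\varepsilon$ of the paths of $A$. The statement has content for sparse rules, since a dense rule can take $B=\{0,1\}^d$.

None of the thresholds can be lowered.

**Proposition 1.** *Fix $r\ge0$, and let $A_d$ consist of the vectors in $\{0,1\}^d$ with at most $r+1$ ones. Then $t(A_d)\to t_{r+1}$. If $B_d$ are binary code rules of radius $r$ with $P(B_d)=O(P(A_d))$, then $P(A_d\cap B_d)/P(A_d)\to0$.*

Theorem 1 also limits how transitivity and cyclicity can coexist.

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$ and $t(A)\ge1/2+\varepsilon$. Then some $A'\subseteq A$ has $P(A')\ge\varepsilon P(A)$, and $G_{A'}$ has no directed cycle shorter than*

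$$\frac{\varepsilon^2}{5}\log_6\frac1{P(A)}-O_\varepsilon(1).$$

*If $t(A)\ge3/4+\varepsilon$ and $P(A)$ is small enough in terms of $\varepsilon$, then $G_{A'}$ can be taken acyclic.*

### 3.2 Transitivity Near One

**Theorem 2.** *There is an absolute constant $K_0$ such that every nonempty rule satisfies*

$$1-t(A)\ \le\ \min_C\frac{P(A)+P(C)-2P(A\cap C)}{P(A)}\ \le\ K_0\,(1-t(A)),$$

*where $C$ ranges over intersection rules.*

The numerator is the density of paths that lie in exactly one of $G_A$ and $G_C$.

### 3.3 Weak Transitivity

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property, in every dimension. If $0<P(A)\le e^{-1/\eta}$ and $t(A)\ge P(A)^\eta$, then there is a threshold rule $B$ with $P(B)\le P(A)^{1-\varepsilon}$ such that a fraction at least $1-\varepsilon$ of the transitive triangles of $G_A$, in expected count, have all three edges in $G_B$.*

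## 4 Related Work

The exact statement that $t(A)=1$ only for intersection rules is a neutral, strict-order version of Gibbard's oligarchy theorem [7]. Kalai [9] proved a quantitative Arrow theorem, which Mossel [13] and Keller [11] extended and sharpened. Filmus et al. [6] treated the aggregation of conjunctions. Alekseev and Filmus [1] proved a general stability theorem for approximate polymorphisms, and Filmus [5] discusses Gibbard's setting in that framework, with tower-type dependence.

These results concern rules whose unconditional probability of failure is small. Every sparse rule has that property, because it is close to the empty rule. Our hypotheses and conclusions are relative to $P(A)$, and Theorems 1 and 3 apply far from perfect transitivity. For rules that always produce tournaments, Theorem 2 recovers the neutral case of Kalai's theorem. Unlike [13, 11], we use one rule for all pairs of vertices, as embedding models do.

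Several ideas in the proofs come from elsewhere. Kane and Tao [10] bound the additive energy of subsets of the cube by induction on coordinates, as we do in Lemma 1. The quantity $s(A)$ below is a weighted analogue of the product test of Harrow and Montanaro [8], which Soleimanifar and Wright [16] analyzed inductively. Lemma 3 is a mean-field statement in the spirit of Eldan [3], and it uses a sequential form of the tensorization of maximal correlation [19]. The antichain argument follows Erdős [4] and Lubell [12]. The cycle count in Corollary 1 is Nakamura's [14].

## 5 Conclusion

For random comparison embeddings, unions of intersections are necessary for transitivity above one half, in the sense of Theorem 1. Our results assume independent coordinates and rules that see only comparisons. They do not cover trained embeddings, per-vertex codes, or volume-based energies at positive thresholds. Our constant $K_\varepsilon$ is doubly exponential in a power of $1/\varepsilon$, and we do not know its true order.

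## A Counting Two-Hop Paths

Logarithms are natural unless marked. Constants in $O(\cdot)$ are absolute unless they carry a subscript. We identify binary vectors with subsets of $[d]$.

Put $x=\operatorname{cmp}(u,v)$, $y=\operatorname{cmp}(v,w)$ and $z=\operatorname{cmp}(u,w)$. In each coordinate, the six orders of $u,v,w$ correspond to the six patterns with $z_i\in\{x_i,y_i\}$. So $(x,y,z)$ is uniform on a set of $6^d$ *triples*. Write $z'=x+y-z$. Both $(x,y,z)\mapsto(x,y,z')$ and $(x,y,z)\mapsto(z,z',x)$ are involutions on the triples. Define

$$W(A,B)=\sum_{x\in A,\,y\in B}2^{\operatorname{dist}(x,y)},\qquad Q(A,B)=\#\{\text{triples}:x,z\in A,\ y,z'\in B\},$$

where dist is Hamming distance. Write $W(A)=W(A,A)$ and $Q(A)=Q(A,A)$. Then $P(A)=6^{-d}W(A)$. We call $2^{\operatorname{dist}(x,y)}$ the *weight* of the pair $(x,y)$.

Let $s(A)=Q(A)/W(A)$. This is the probability that both $z$ and $z'$ lie in $A$, given $x,y\in A$. Each of $z,z'$ lies in $A$ with conditional probability $t(A)$, so

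$$2t(A)-1\le s(A)\le t(A).\tag{1}$$

For a threshold rule, at least one of $z,z'$ lies in $A$ whenever $x,y$ do. Hence $t(A)=(1+s(A))/2\ge1/2$.

For $g\in\{0,1,2\}^d$, let $D(g)=\{i:g_i=1\}$. A *splitting* of $g$ is a binary $z$ with $g-z$ binary, and it is *valid* if $z,g-z\in A$. If $\rho(g)$ is the fraction of splittings that are valid, then

$$W(A)=\sum_g4^{|D(g)|}\rho(g),\qquad Q(A)=\sum_g4^{|D(g)|}\rho(g)^2.\tag{2}$$

Let $\Gamma=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, with indices in $\{0,1\}$. For $\mathbf u,\mathbf v\in\mathbb R^2$,

$$\langle\mathbf u,\Gamma\mathbf v\rangle^2-\langle\mathbf u,\Gamma\mathbf u\rangle\langle\mathbf v,\Gamma\mathbf v\rangle=3(u_0v_1-u_1v_0)^2.\tag{3}$$

**Lemma 1.** *(a) The number of solutions of $x+y=z+z'$ in $A_1\times A_2\times A_3\times A_4$ is at most $\prod_kQ(A_k)^{1/4}$.*

*(b) $Q(A,B)\le\sqrt{Q(A)Q(B)}\le W(A,B)$.*

*Proof.* Let $f_k(\alpha)=\sum_{x\in A_k}e^{2\pi\mathrm i\langle\alpha,x\rangle}$. The count in (a) is $\int_{[0,1]^d}f_1f_2\overline{f_3f_4}$, and $\|f_k\|_4^4=Q(A_k)$. Hölder's inequality gives (a), and with it the first inequality in (b).

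For the second we use induction on $d$, the case $d=0$ being trivial. Split $A$ and $B$ by the last coordinate, and put $u_k=\sqrt{Q(A_k)}$ and $v_k=\sqrt{Q(B_k)}$ for $k=0,1$. Then

$$Q(A)=Q(A_0)+Q(A_1)+4Q(A_0,A_1)\le\langle\mathbf u,\Gamma\mathbf u\rangle,$$

and likewise for $B$. By (3) and induction,

$$\sqrt{Q(A)Q(B)}\le\langle\mathbf u,\Gamma\mathbf v\rangle\le\sum_{k,l}\Gamma_{kl}W(A_k,B_l)=W(A,B).\qquad\square$$

## B Transitive Triangles Are Close to a Product Distribution

Let $\nu=\Gamma/6$ be the law of $(x_i,y_i)$ on $\{0,1\}^2$. For $a\in[0,1]$, let $\nu_a$ be proportional to $(1,2q,2q,q^2)$ on $(00,01,10,11)$, with $q\in[0,\infty]$ chosen so that both marginals have mean $a$. Put $j(a)=\frac12\mathrm{KL}(\nu_a\|\nu)$.

**Lemma 2.** *(a) If $x+y$ has mean $2a$ under a law $\gamma$ on $\{0,1\}^2$, then $\mathrm{KL}(\gamma\|\nu)=2j(a)+\mathrm{KL}(\gamma\|\nu_a)$.*

*(b) For all $a,b\in[0,1]$ there is a coupling $\gamma_{a,b}$ of $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$ with $|\mathrm{Cov}|\le\frac13\sqrt{a(1-a)b(1-b)}$ and*

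$$\mathrm{KL}(\gamma_{a,b}\|\nu)\le j(a)+j(b)-\tfrac38(a-b)^2.$$

*(c) We have $j(\frac12)=j'(\frac12)=0$, $j'(a)=\log q$, and $1\le a(1-a)j''(a)\le\frac32$ on $(0,1)$. The map $a\mapsto\nu_a$ is $6$-Lipschitz in $\ell_1$.*

*Proof.* Part (a) holds because $\log(\nu_a/\nu)$ is an affine function of $x+y$.

For (b), a positive matrix can be scaled to have any prescribed positive row and column sums with equal totals [15]. Zero sums are handled by zero scalings. So there is a coupling $\gamma_{xy}=\Gamma_{xy}u_xv_y$ with $\mathbf u,\mathbf v\ge0$.

With $\pi=\gamma_{00}\gamma_{11}$ we have $\gamma_{01}\gamma_{10}=4\pi$, so the covariance is $-3\pi$. By Cauchy–Schwarz, each of $a(1-a)$ and $b(1-b)$ is at least $(\sqrt\pi+\sqrt{4\pi})^2=9\pi$. This gives the covariance bound.

Next, $\mathrm{KL}(\gamma\|\nu)=\log6+\mathbb E\log u_x+\mathbb E\log v_y$. The Gibbs variational inequality, with test function $\log(u_xu_y)$, gives

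$$2j(a)\ge2\,\mathbb E\log u_x-\log\big(\langle\mathbf u,\Gamma\mathbf u\rangle/6\big),$$

and similarly for $b$. Since $\langle\mathbf u,\Gamma\mathbf v\rangle=1$ and $a-b=2(u_1v_0-u_0v_1)$, identity (3) yields

$$j(a)+j(b)-\mathrm{KL}(\gamma\|\nu)\ge-\tfrac12\log\big(1-\tfrac34(a-b)^2\big)\ge\tfrac38(a-b)^2.$$

For (c), the laws $\nu_a$ form an exponential family in $\theta=\log q$. Hence $j'=\theta$ and $2\,da/d\theta=\mathrm{Var}(x+y)$. By the covariance computation above, this variance lies between $\frac43a(1-a)$ and $2a(1-a)$. Finally, $\|d\nu_a/d\theta\|_1=\mathbb E|x+y-2a|\le4a(1-a)$. $\square$

Integrate (c) twice and use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. For $0<b<1$ this gives

$$2(a-b)^2\le j(a)-j(b)-j'(b)(a-b)\le\frac{3(a-b)^2}{2b(1-b)}.\tag{4}$$

In particular, $2(a-\frac12)^2\le j(a)\le6(a-\frac12)^2$.

Let $L=\log(1/P(A))$. We consider two random triples $(X,Y,Z)$.

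- **Case I.** The triple is uniform subject to $X,Y,Z\in A$. Put $\ell=\log(1/t(A))$ and $\Delta=\ell+\sqrt{\ell L}$.
- **Case II.** The triple is uniform subject to $X,Y,Z,Z'\in A$. Put $\ell=\Delta=\log(1/s(A))$. Here all four vectors have the same law.

Fix any order of the coordinates. Let $p_i=\mathbb EZ_i$ and $f_i=\mathbb E[Z_i\mid Z_{<i}]$.

**Lemma 3.** *In both cases:*

*(a) $\sum_i\mathrm{Var}f_i=O(\Delta)$, and $L\le2\sum_i\mathbb Ej(f_i)\le L+O(\Delta)$.*

*(b) For $h\in\mathbb R^d$ and $\chi:\{0,1\}^2\to[-4,4]$, each of*

$$\sum_ih_i\big(\chi(X_i,Y_i)-\mathbb E_{\nu_{p_i}}\chi\big)\qquad\text{and}\qquad\sum_ih_i(Z_i-p_i)$$

*has second moment $O(\|h\|_2^2(1+\Delta))$.*

*Proof.* Condition on the past $(X_{<i},Y_{<i},Z_{<i})$. Let $\gamma_i$ be the conditional law of $(X_i,Y_i)$, let $a_i$ be the conditional mean of $(X_i+Y_i)/2$, and let $c_i$ be that of $Z_i$. Let $\delta_i$ be the $\gamma_i$-average of the divergence of the law of $Z_i$, given also $(X_i,Y_i)$, from the uniform law on $\{X_i,Y_i\}$. The chain rule gives

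$$L+\ell=\sum_i\mathbb E\,\mathrm{KL}(\gamma_i\|\nu)+\sum_i\mathbb E\delta_i.\tag{5}$$

Every law supported on $A^2$ has divergence at least $L$ from $\nu^{\otimes d}$. By convexity, the first sum in (5) is at least the divergence of $(X,Y)$. Therefore $\sum_i\mathbb E\delta_i\le\ell$.

*Upper bound on $\sum_i\mathbb Ej(c_i)$.* Pinsker's inequality and Cauchy–Schwarz give

$$(c_i-a_i)^2\le\tfrac12\gamma_i(X_i\ne Y_i)\,\delta_i\le2a_i(1-a_i)\delta_i.\tag{6}$$

Let $\mathcal R=\sum_i\mathbb E[j'(a_i)(c_i-a_i)]$. When $a_i\in\{0,1\}$ we have $c_i=a_i$, and we read the term as zero. By (4), (6), Lemma 2(a) and (5),

$$2\sum_i\mathbb Ej(c_i)\le2\sum_i\mathbb Ej(a_i)+2\mathcal R+6\ell\le L+7\ell+2\mathcal R-\sum_i\mathbb E\,\mathrm{KL}(\gamma_i\|\nu_{a_i}).\tag{7}$$

In Case II, exchanging $Z$ and $Z'$ preserves the law and $a_i$, and reverses the sign of $c_i-a_i$. So $\mathcal R=0$.

In Case I, Lemma 2(c) gives $|j'(a)|\le\frac32|\log\frac a{1-a}|$, and hence $a(1-a)j'(a)^2=O(j(a))$. Also $2\sum_i\mathbb Ej(a_i)\le L+\ell$. Cauchy–Schwarz and (6) now give $|\mathcal R|=O(\sqrt{\ell(L+\ell)})=O(\Delta)$.

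*Lower bound.* Construct $(Z^1,Z^2)$ one coordinate at a time, drawing the $i$-th pair from $\gamma_{f_i(Z^1),f_i(Z^2)}$. Each of $Z^1,Z^2$ has the law of $Z$.

For any function $\Phi$, the Doob martingales of $\Phi(Z^1)$ and $\Phi(Z^2)$ are martingales in the joint filtration. Their $i$-th increments are predictable multiples of $Z^1_i-f_i(Z^1)$ and $Z^2_i-f_i(Z^2)$. Lemma 2(b) and Cauchy–Schwarz therefore give $\mathrm{Cov}(\Phi(Z^1),\Phi(Z^2))\le\frac13\mathrm{Var}\,\Phi(Z)$. Consequently

$$\mathbb E\big(\Phi(Z^1)-\Phi(Z^2)\big)^2\ge\tfrac43\mathrm{Var}\,\Phi(Z).$$

Apply this with $\Phi=f_i$. Since $(Z^1,Z^2)\in A^2$, the chain rule and Lemma 2(b) give

$$L\le2\sum_i\mathbb Ej(f_i)-\tfrac12\sum_i\mathrm{Var}f_i.\tag{8}$$

Since $f_i=\mathbb E[c_i\mid Z_{<i}]$, inequality (4) gives $\mathbb Ej(c_i)\ge\mathbb Ej(f_i)+2\mathbb E(c_i-f_i)^2$. Combining this with (7) and (8) proves (a). It also shows that $\sum_i\mathbb E(c_i-f_i)^2$ and $\sum_i\mathbb E\,\mathrm{KL}(\gamma_i\|\nu_{a_i})$ are $O(\Delta)$.

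By (6), Pinsker's inequality and the Lipschitz bound, it follows that

$$\sum_i\mathbb E(c_i-p_i)^2+\sum_i\mathbb E\|\gamma_i-\nu_{p_i}\|_1^2=O(\Delta).$$

Each sum in (b) is a martingale of variance $O(\|h\|_2^2)$ plus a predictable drift. By Cauchy–Schwarz and the last display, the drift has second moment $O(\|h\|_2^2\Delta)$. $\square$

## C Necessity of Binary Codes

We prove Theorem 1 in three steps.

1. Up to bounded total error, each coordinate is either nearly unbiased or nearly constant.
2. The nearly constant coordinates determine a small rule that contains almost all the triples counted by $Q(A)$.
3. Within that rule, valid splittings almost form antichains. This produces the binomial thresholds.

Throughout, $s(A)\ge\varepsilon$ and we are in Case II, so $\Delta\le\log(1/\varepsilon)$. Write $W=W(A)$. Complementing a coordinate preserves $W$, $Q$ and $t$, so we assume $p_i\le1/2$ for all $i$. The complemented coordinates determine the orientation $\sigma$.

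**Lemma 4.** $\sum_i\min(p_i,\frac12-p_i)^2=O_\varepsilon(1)$.

*Proof.* We show that otherwise $A^2$ would contain pairs of total weight greater than $W$.

Let $\chi(x,y)=\mathbf 1[x+y=1]-4\cdot\mathbf 1[x+y=2]$ and $\psi_i=\mathbb E_{\nu_{p_i}}\chi$. If $q\le1$ is the parameter of $\nu_{p_i}$, then

$$\psi_i=\frac{4q(1-q)}{1+4q+q^2},\qquad p_i=\frac{q(2+q)}{1+4q+q^2},\qquad\frac12-p_i=\frac{1-q^2}{2(1+4q+q^2)}.$$

Hence $\min(p_i,\frac12-p_i)\le\frac32\psi_i$. It suffices to bound $\|\psi\|_2$, which we may assume is nonzero.

Put $n=\lceil8/\varepsilon\rceil$ and $\kappa=c/n^2$, where $c>0$ is a small absolute constant. Let $h_i=\kappa\psi_i/\|\psi\|_2$ and

$$\Psi(g)=\sum_{i:\,g_i=1}h_i-4\sum_{i:\,g_i=2}h_i.$$

By Lemma 3(b), with probability at least $3/4$ we have $\Psi(X+Y)\ge\Psi_0$, where $\Psi_0=\kappa\|\psi\|_2-O(1)$. We may assume $\Psi_0\ge0$.

By (2), $\Pr[\rho(X+Y)<\varepsilon/2]\le1/2$. So the set $\mathcal G=\{g:\rho(g)\ge\varepsilon/2,\ \Psi(g)\ge\Psi_0\}$ has probability at least $1/4$, and

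$$\sum_{g\in\mathcal G}4^{|D(g)|}\ge Q(A)/4\ge\varepsilon W/4.\tag{9}$$

Given any $g$, draw independent uniform $U_i\in[0,1]$ for $i\in D(g)$. For $1\le k\le n$, define a splitting $z^k$ by $z^k_i=\mathbf 1[U_i<\frac12+kh_i]$ on $D(g)$. Its chi-squared divergence from a uniform splitting is at most $e^{4n^2\kappa^2}-1$, so its total variation distance is at most $\varepsilon/4$.

For $g\in\mathcal G$, the expected number of valid $z^k$ is therefore at least $n\varepsilon/4\ge2$. Since $\binom m2\ge m-1$ for every integer $m\ge0$,

$$\sum_{k<l}\Pr[z^k\text{ and }z^l\text{ are valid}\mid g]\ge1.\tag{10}$$

Fix $k<l$ and put $(x,y)=(z^l,g-z^k)$. This pair lies in $A^2$ when both splittings are valid. A coordinate in $D(g)$ has pattern $10$, $01$ or $11$ with respective probabilities $\frac12+kh_i$, $\frac12-lh_i$ and $(l-k)h_i$.

The sum $\sum_g4^{|D(g)|}\Pr[(x,y)\mid g]$, over all $g$, factors across coordinates. The factors for the patterns $00,10,01,11$ are

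$$1,\qquad2(1+2kh_i),\qquad2(1-2lh_i),\qquad1+4(l-k)h_i.$$

So this sum is at most $2^{\operatorname{dist}(x,y)}e^{\Theta(x,y)}$, where

$$\Theta(x,y)=\sum_ih_i\big(2k\,\mathbf 1_{10}-2l\,\mathbf 1_{01}+4(l-k)\mathbf 1_{11}\big)(x_i,y_i).$$

Given $g$, the terms of $\Theta$ are independent. Their sum has mean $-(l-k)\Psi(g)+O(n^2\kappa^2)$ and variance $O(n^2\kappa^2)$. For $g\in\mathcal G$ and small $c$, Chebyshev's inequality gives $\Pr[\Theta>1-\Psi_0\mid g]\le1/n^2$. By (10),

$$\sum_{k<l}\Pr[(x,y)\in A^2,\ \Theta\le1-\Psi_0\mid g]\ge\tfrac12.$$

Multiply by $4^{|D(g)|}$ and sum over $\mathcal G$. By (9), we obtain $\varepsilon W/8\le n^2e^{1-\Psi_0}W$. Thus $\Psi_0=O_\varepsilon(1)$, and so $\|\psi\|_2=O_\varepsilon(1)$. $\square$

Let $I_1=\{i:p_i\le1/4\}$. Define a measure on the subsets of $I_1$ by

$$m(a)=2^{|a|}\big(6^{|I_1|}P(A)\big)^{-1/2}.$$

The pairs $(x,y)$ with $x\cap I_1=a$ and $y\cap I_1=b$ have total weight

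$$2^{\operatorname{dist}(a,b)}6^{d-|I_1|}\le m(a)m(b)\,W.\tag{11}$$

**Lemma 5.** *There are $M=M(\varepsilon)$ and a family $\mathcal H$ of subsets of $I_1$ such that $\Pr[Z\cap I_1\in\mathcal H]\ge1-\varepsilon/16$, and $m(a)\le M\Pr[Z\cap I_1=a]$ for all $a\in\mathcal H$.*

*Proof.* Put $\xi(a)=\log(\Pr[Z\cap I_1=a]/m(a))$, and write $\xi=\xi(Z\cap I_1)$. Order the coordinates with $I_1$ first.

Apply Lemma 2(a) to two independent bits of mean $a$. With $H$ denoting entropy, this gives

$$j(a)\le\tfrac12\log6-H(\mathrm{Ber}(a))-a\log2+a^2.$$

Use this bound for $i\in I_1$, and use $j(a)\le6(a-\frac12)^2$ for $i\notin I_1$. By Lemmas 3(a) and 4, the quadratic terms contribute $O_\varepsilon(1)$ in total. Therefore

$$\frac L2\le\sum_i\mathbb Ej(f_i)\le\frac{|I_1|}2\log6-H(Z\cap I_1)-\mathbb E|Z\cap I_1|\log2+O_\varepsilon(1).$$

Equivalently, $\mathbb E\xi\ge-O_\varepsilon(1)$.

For $k\ge0$, the family $\{a:\xi(a)>k\}$ has $m$-measure at most $e^{-k}$. By (11), the set $A^{(k)}=\{x\in A:\xi(x\cap I_1)>k\}$ has $Q(A^{(k)})\le W(A^{(k)})\le e^{-2k}W$. Lemma 1(a) gives

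$$\Pr[\xi>k]\le\big(Q(A^{(k)})/Q(A)\big)^{1/4}\le\varepsilon^{-1/4}e^{-k/2}.$$

So the positive part of $\xi$ has expectation $O_\varepsilon(1)$, and hence so does its negative part. By Markov's inequality, $\mathcal H=\{a:\xi(a)\ge-\log M\}$ works for large $M$. $\square$

Let $A'=\{x\in A:x\cap I_1\in\mathcal H\}$. Choose $n=n(\varepsilon)\ge2$ with $2^{-n}\binom n{\lfloor n/2\rfloor}\le\varepsilon/4$. Then choose $\zeta=\zeta(\varepsilon)\in(0,1/4]$ with $(3n+2e^{2n})M^2\zeta\le\varepsilon/2$. Our code is

$$I=\{i:p_i\le\zeta\},$$

with the all-zero orientation. By Lemma 4, $|I_1\setminus I|=O_\varepsilon(1)$. By Lemma 5,

$$m(\mathcal H)\le M,\qquad m(\{a\in\mathcal H:i\in a\})\le M\zeta\quad\text{for }i\in I.\tag{12}$$

Write $\omega(k,l)=2^{-k-l}\binom{k+l}k$.

**Lemma 6.** $\displaystyle Q(A)\le\sum_{x,y\in A'}2^{\operatorname{dist}(x,y)}\,\omega(|x\cap I|,|y\cap I|)+\varepsilon W$.

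*Proof.* Since $X,Y,Z,Z'$ have the same law, $Q(A)\le Q(A')+\varepsilon W/4$.

For each $g$, let $R$ be a uniformly random subset of $D(g)\cap I$ of size $\min(n,|D(g)\cap I|)$. Call a pair $(x,y)\in A'\times A'$ with sum $g$ *movable* if $y\cup J\in A'$ for some nonempty $J\subseteq R\cap x$. Put $\omega_R=\omega(|x\cap R|,|y\cap R|)$.

Fix $g$, $R$ and $x\setminus R$. The sets $x\cap R$ of the non-movable pairs form an antichain. Indeed, if $(\tilde x,\tilde y)$ is another pair with $\tilde x\subsetneq x$, then $\tilde y=y\cup(x\setminus\tilde x)$ makes $(x,y)$ movable.

The LYM inequality [12] states that $\sum_{S\in\mathcal A}\binom{|R|}{|S|}^{-1}\le1$ for every antichain $\mathcal A$ of subsets of $R$. Summing over $x\setminus R$ gives $\sum1/\omega_R\le2^{|D(g)|}$, where the sum is over non-movable pairs with sum $g$. By Cauchy–Schwarz, the square of the number of these pairs is at most $2^{|D(g)|}\sum\omega_R$.

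Each movable pair adds at most $2\cdot2^{|D(g)|}$ to the square of the total count. Averaging over $R$ and summing over $g$, we obtain

$$Q(A')\le\sum_{x,y\in A'}2^{\operatorname{dist}(x,y)}\,\mathbb E_R\big[\omega_R+2\cdot\mathbf 1_{\rm movable}\big].\tag{13}$$

Call a pair *crowded* if $o=|x\cap y\cap I|$ satisfies $o\ge1$ and $no\ge|x\cap I|$. By (11) and (12), crowded pairs have weight at most

$$W\sum_{a,b\in\mathcal H:\ a\cap I\ne\emptyset}m(a)m(b)\,\frac{n|a\cap b\cap I|}{|a\cap I|}\le nM^2\zeta W.$$

They contribute at most three times this amount to (13).

Now consider a pair that is not crowded. If $|R|=n$, then $\omega_R\le\varepsilon/4$. If $|R|<n$, then $o=0$, because $o\ge1$ would give $|(x\setminus y)\cap I|\ge no+1-o\ge n$. In that case $\omega_R=\omega(|x\cap I|,|y\cap I|)$.

A pair that is not crowded also has $|D(g)\cap I|\ge|x\cap I|/2$. So a given $k$-subset of $(x\setminus y)\cap I$ lies in $R$ with probability at most $(2n/|x\cap I|)^k$. Moreover, for a fixed nonempty $J\subseteq I$, the inequality $m(b)\le m(b\cup J)$ and (12) give

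$$m(\{b:b\cap J=\emptyset,\ b\cup J\in\mathcal H\})\le M\zeta.$$

By (11) and a union bound, the expected weight of movable pairs that are not crowded is at most

$$W\sum_{a\in\mathcal H}m(a)\sum_{k=1}^{|a\cap I|}\binom{|a\cap I|}k\Big(\frac{2n}{|a\cap I|}\Big)^kM\zeta\le e^{2n}M^2\zeta W.$$

The errors total at most $(\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2)W$. $\square$

*Proof of Theorem 1.* If $s(A)<\varepsilon$, then (1) shows that the required lower bound is negative, and we take $B=\emptyset$. Otherwise use the code above. Let

$$\mathcal J=\{a\cap I:a\in\mathcal H,\ |a\cap I|\le r\},\qquad B=\{x:x\cap I\subseteq J\text{ for some }J\in\mathcal J\}.$$

This is a binary code rule of radius $r$. Since $\sum_{J'\subseteq J}2^{|J'|}\le2^r2^{|J|}$ for $J\in\mathcal J$,

$$P(B)\le6^{-|I|}\,4^r\Big(\sum_{a\in\mathcal H}2^{|a|}\Big)^2\le4^r\,6^{|I_1\setminus I|}M^2P(A).$$

The ratio $\omega(k,l+1)/\omega(k,l)$ equals $(k+l+1)/(2l+2)$. Hence $\omega(k,l)\le\omega(k,k)=\beta_k$, and by symmetry $\omega(k,l)\le\beta_{\max(k,l)}$.

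Every $x\in A'\setminus B$ has $|x\cap I|\ge r+1$. With $\alpha=P(A\cap B)/P(A)$, Lemma 6 and (1) give

$$2t(A)-1\le s(A)\le\alpha+(1-\alpha)\beta_{r+1}+\varepsilon.$$

Since $\beta_{r+1}\le1/2$, this rearranges to $\alpha\ge(t(A)-t_{r+1})/(1-t_{r+1})-2\varepsilon$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. $\square$

## D Sharpness and Cycles

*Proof of Proposition 1.* Pairs in $A_d$ have weights between $1$ and $4^{r+1}$, and $|A_d|=\Theta(d^{r+1})$. So all but $o(1)$ of the weight comes from disjoint pairs of $(r+1)$-sets. For such a pair, $|z|$ is $\mathrm{Bin}(2r+2,\frac12)$, which is at most $r+1$ with probability $t_{r+1}$.

A nonempty $B_d$ around $(I,\sigma)$ has $W(B_d)\ge6^{d-|I|}$, so $d-|I|=O(\log d)$. Suppose $x\in A_d\cap B_d$ has size $r+1$ and lies inside $I$. It differs from $\sigma$ in at most $r$ places. Hence $\sigma$ has at most $2r+1$ ones, and $x$ contains one of them. It follows that $|A_d\cap B_d|=O(d^r\log d)=o(|A_d|)$. $\square$

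*Proof of Corollary 1.* Take $r=\lceil4/\varepsilon^2\rceil\le5/\varepsilon^2$, so that $\beta_{r+1}\le r^{-1/2}\le\varepsilon/2$. Apply Theorem 1 with $\varepsilon/2$, and let $A'=A\cap B$. Then $P(A')\ge\varepsilon P(A)$. Since $P(B)\ge6^{-|I|}$, we have $|I|\ge\log_6(1/P(A))-O_\varepsilon(1)$.

In each coordinate of $I$, some edge of any directed cycle disagrees with $\sigma$. Each edge of $G_B$ disagrees in at most $r$ coordinates. So every cycle has length at least $|I|/r$.

If $t(A)\ge3/4+\varepsilon$, use $r=0$ instead. For small $P(A)$ the set $I$ is nonempty, so $G_B$ is acyclic. $\square$

## E Stability of Single Intersections

Give functions on pairs $(x,y)$ the norm $\|F\|^2=\sum2^{\operatorname{dist}(x,y)}F(x,y)^2$. Let $F_{A,B}$ be the indicator of $A\times B$, and write $F_A=F_{A,A}$.

For $S\subseteq[d]$, let $\tau_S$ exchange $x_S$ and $y_S$. These maps form a group of isometries, and their average $\Pi$ is an orthogonal projection. Define

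$$N(A,B)=W(A,B)-Q(A,B)=\|F_{A,B}-\Pi F_{A,B}\|^2,\qquad N(A)=N(A,A).$$

We use two consequences. First, $\|F_{A,B}-\tau_SF_{A,B}\|^2\le4N(A,B)$, so

$$\text{each }\tau_S\text{ moves pairs of weight at most }2N(A,B)\text{ out of }A\times B.\tag{14}$$

Second, averaging over fewer swaps moves a function less. Splitting by the last coordinate therefore gives

$$N(A,B)\ge\sum_{k,l}\Gamma_{kl}N(A_k,B_l).\tag{15}$$

**Lemma 7.** *Let $A'=A\cap B$. Then $\|F_{A,B}-F_{A'}\|^2\le2N(A,B)$ and $N(A')\le6N(A,B)$. If $N(A,B)\le\delta W(A,B)$ with $\delta\le1/16$ and $W(A,B)>0$, then both $Q(A)$ and $Q(B)$ lie between $(1-8\delta)W(A,B)$ and $(1+16\delta)W(A,B)$.*

*Proof.* The first bound is (14) with $S=[d]$. The triangle inequality then gives $N(A')\le(1+\sqrt2)^2N(A,B)$. Hence $Q(A),Q(B)\ge Q(A')\ge(1-8\delta)W(A,B)$. Lemma 1(b) gives the upper bounds. $\square$

The next lemma turns a rough approximation into a sharp one.

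**Lemma 8.** *If a subcube $C$ satisfies $\|F_A-F_C\|^2\le W(A)/100$, then $\|F_A-F_C\|^2\le44N(A)$.*

*Proof.* Write $W=W(A)$ and $N=N(A)$. We may assume that $N\le W/100$ and $C=\{x:x_I=0\}$. Let $A_a$ be the fibre of $A$ over $x_I=a$. Put $w_1=W(A\setminus C,A\cap C)$ and $w_2=W(A\setminus C)$. Then

$$\|F_A-F_C\|^2=\big(W(C)-W(A\cap C)\big)+2w_1+w_2.$$

Since $F_C$ is invariant under swaps, $N(A\cap C)\le N$. Therefore $Q(A_0)\ge W/2$.

*The first term.* Let $\mu$ be the density of $C\setminus A$ in $C$. The term lies between $\mu W(C)$ and $2\mu W(C)$, so $\mu\le1/99$.

In a uniform triple inside $C$, the free bits of $z$ have correlation $1/3$ with those of $x$, and likewise with those of $y$. By Parseval's identity, $\Pr[x\notin A,\ z\notin A]\le\mu^2+\mu/3$. Hence

$$N/W(C)\ge\Pr[x,y\in A,\ z\notin A]\ge\mu-2(\mu^2+\mu/3)\ge\mu/4.$$

So the first term is at most $8N$.

*The second term.* We have $w_1=\sum_{a\ne0}2^{|a|}W(A_a,A_0)$. Take a pair $((a,u),(0,v))\in A^2$ with $a\neq0$, and a uniform $S\subseteq[d]\setminus I$. Write $(u',v')=\tau_S(u,v)$. If $\tau_I$, $\tau_S$ and $\tau_{I\cup S}$ all keep the pair in $A^2$, then $u,v,u',v'\in A_a$. By (14),

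$$w_1\le6N+\sum_{a\ne0}2^{|a|}Q(A_a).$$

Lemma 1(b) gives

$$Q(A_a)\le\frac{W(A_a,A_0)^2}{Q(A_0)}\le\frac{2w_1}W\,W(A_a,A_0)\le\frac{W(A_a,A_0)}{100}.$$

Thus $w_1\le7N$.

*The third term.* Consider the triples with $x,y\in A\setminus C$. At most $N$ of them have $(z,z')\notin A^2$. Among the rest, none has $z,z'\in C$. At most $2w_1$ have exactly one of $z,z'$ in $C$, by the involution $(x,y,z)\mapsto(z,z',x)$. The remaining ones number $Q(A\setminus C)\le w_1^2/Q(A_0)\le w_1$. So $w_2\le N+3w_1\le22N$. $\square$

**Lemma 9.** *There is an absolute $\varepsilon_0>0$ such that, whenever $N(A,B)<\varepsilon_0W(A,B)$, some subcube $C$ satisfies $\|F_{A,B}-F_C\|^2\le532N(A,B)$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Put $W=W(A,B)$, $\delta=\sqrt{\varepsilon_0}$ and $A'=A\cap B$. Call two functions *close* if their squared distance is $O(\delta)W$. By Lemma 7, $F_{A,B}$ is close to $F_{A'}$, and $N(A')\le6\varepsilon_0W$.

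*Step 1: $F_{A'}$ is close to $F_{U\times T}$ for some $U\subseteq\{0,1\}^{d-1}$ and nonempty $T\subseteq\{0,1\}$.*

Suppose first that $W(A'_0,A'_1)\le\delta W$. By Lemma 1(b), one half, say $A'_1$, has $Q(A'_1)\le\delta W$. By (15), $W(A'_1)=O(\delta)W$. Take $U=A'_0$ and $T=\{0\}$.

Otherwise (15) gives $N(A'_0,A'_1)=O(\delta)W(A'_0,A'_1)$. Put $U=A'_0\cap A'_1$. By Lemma 7 and (15), the four numbers $W(U)$, $W(A'_0)$, $W(A'_1)$ and $W(A'_0,A'_1)$ agree up to $O(\delta)W$. Take $T=\{0,1\}$.

*Step 2: some $k,l\in T$ satisfy $N_{kl}<\varepsilon_0W_{kl}$, where subscripts refer to the pair $(A_k,B_l)$.*

By (15),

$$\sum_{k,l\in\{0,1\}}\Gamma_{kl}(\varepsilon_0W_{kl}-N_{kl})>0.\tag{16}$$

This settles the case $T=\{0,1\}$. If $T=\{0\}$, then $W_{01},W_{10},W_{11}=O(\delta)W$. Lemma 7, applied to $(A_0,B_0)$, gives $Q(A_0),Q(B_0)\ge W/2$.

It follows that $N_{01}\ge W_{01}/16$, since otherwise Lemma 7 would give $Q(A_0)\le2W_{01}$. Likewise $N_{10}\ge W_{10}/16$. By Lemma 1(b),

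$$Q_{11}\le\sqrt{Q(A_1)Q(B_1)}\le\frac{W_{10}W_{01}}{\sqrt{Q(A_0)Q(B_0)}}\le W_{01}.$$

So $\varepsilon_0W_{11}-N_{11}\le\varepsilon_0W_{01}$. For small $\varepsilon_0$, the three terms of (16) other than $(0,0)$ therefore have nonpositive sum. The $(0,0)$ term must be positive.

*Step 3.* By induction, $F_{A_k,B_l}$ is close to $F_{C'}$ for a subcube $C'$. By Step 1 it is also close to $F_U$. Hence $F_{A'}$ is close to $F_C$, where $C=C'\times T$.

For small $\varepsilon_0$, Lemma 8 applies and gives $\|F_{A'}-F_C\|^2\le44N(A')\le264N(A,B)$. Together with Lemma 7, this yields

$$\|F_{A,B}-F_C\|^2\le2(2+264)N(A,B).\qquad\square$$

*Proof of Theorem 2.* The ratio in the theorem is $\|F_A-F_C\|^2/W(A)$. Since $\Pi F_C=F_C$, it is at least $N(A)/W(A)=1-s(A)\ge1-t(A)$.

For the upper bound, (1) gives $N(A)\le2(1-t(A))W(A)$. If $N(A)<\varepsilon_0W(A)$, apply Lemma 9. Otherwise take $C$ to be a single point of $A$, which makes the ratio at most $1\le2(1-t(A))/\varepsilon_0$. $\square$

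## F Necessity of Real-Valued Codes

*Proof of Theorem 3.* Work in Case I. The hypotheses say that $L\ge1/\eta$ and $\ell\le\eta L$. Put $\kappa=\eta^{1/4}$, and assume $\kappa\le1/4$. Then $1+\Delta=O(\kappa^2L)$. By Lemma 3(a) and Jensen's inequality,

$$2\sum_i(p_i-\tfrac12)^2\le\sum_ij(p_i)=O(L).$$

Let $\tilde p_i$ be the point of $[\kappa,1-\kappa]$ nearest to $p_i$, and put $\theta_i=j'(\tilde p_i)$. Only $O(L)$ coordinates have $\tilde p_i\ne p_i$. By Lemma 2(c), $|\theta_i|=O(|p_i-\frac12|\log\frac1\kappa)$, so $\|\theta\|_2=O(\sqrt L\log\frac1\kappa)$.

Apply the upper bound in (4) with $a=f_i$ and $b=\tilde p_i$, and use Lemma 3(a). This gives

$$L\le2\sum_ij(\tilde p_i)+O\big(\Delta/\kappa+L\kappa\log\tfrac1\kappa\big)=2\sum_ij(\tilde p_i)+O\big(L\kappa\log\tfrac1\kappa\big).\tag{17}$$

Define the threshold rule

$$B=\{x:\langle\theta,x\rangle\ge\langle\theta,p\rangle-h\}.$$

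By Lemma 3(b) and Chebyshev's inequality, some $h=O(\varepsilon^{-1/2}L\kappa\log\frac1\kappa)$ puts all of $X,Y,Z$ in $B$ with probability at least $1-\varepsilon$.

It remains to bound $P(B)$. Let $\Lambda(\vartheta)=\log\mathbb E_\nu e^{\vartheta(x+y)}$. Then $2j(\tilde p_i)=2\theta_i\tilde p_i-\Lambda(\theta_i)$. Also $\theta_ip_i\ge\theta_i\tilde p_i$, because $\tilde p_i$ lies between $p_i$ and $1/2$. If $x,y\in B$, then $\langle\theta,x+y\rangle\ge2\langle\theta,p\rangle-2h$. The exponential Markov inequality and (17) give

$$\log P(B)\le2h-\sum_i\big(2\theta_ip_i-\Lambda(\theta_i)\big)\le-L+O\big(\varepsilon^{-1/2}L\kappa\log\tfrac1\kappa\big).$$

For $\eta$ small enough in terms of $\varepsilon$, the right side is at most $-(1-\varepsilon)L$. $\square$
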